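# Composite Optimization with Changing Coupling Constraints via a Wait-Free Dual Proximal Gradient Method: Near-Optimal Rates under Unknown Delays and Failures

Claude

*Autonomous unpublished manuscript*

**Summary.** A network of agents minimizes a sum of strongly convex composite costs under an affine constraint that is known only through local interpretations. The interpretations may be redundant and may change during the run. Messages may be arbitrarily late or may never arrive. We give a deterministic dual proximal gradient method that is told nothing about these events and in which no agent waits. On every run, its squared distance to the optimum after $K$ instants is at most $K^{-2}$ times the squared load of the best plan of multipliers in hindsight, up to logarithmic factors and a delay-free term. Each delay is charged only to the multiplier that it delays, and unneeded interpretations affect only a logarithm. With delays of order $D$ and $\nu$ changes of the usable interpretations, the rate is $\tilde O(\nu D^2/K^2)$. A lower bound for span methods matches this rate up to logarithms for every network, delay profile and number of changes.

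## 1 Introduction

### 1.1 Background and Motivation

In a large multi-agent system, nobody holds the coupling constraint in full. Wang and Hu [1] model this by giving each agent its own *interpretation* of the constraint, and they solve the dual problem by proximal gradient steps. They motivate the model by networks whose constraints keep changing. Their analysis, however, freezes the interpretations and requires a delay that is common to all agents and has a known bound $D$. The resulting rate is $O(1/K)$, with a constant of order $D^2$.

Since interpretations are redundant, the optimal prices can be carried by many different subsets of them. Ideally, a method would be as fast as if an operator knew which interpretations would work at each moment and had tuned an accelerated method for them. There are three obstacles. Stale information destabilizes momentum. Step-size reserved for a useless interpretation is lost to the useful ones. A failing link leaves its two ends in disagreement about the last price. We show that all three can be overcome at a polylogarithmic cost.

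### 1.2 Literature Review

Without delays, the dual proximal gradient method can be accelerated [2], and optimal decentralized methods for smooth problems with coupling constraints are known [3, 4]. Dual ascent converges under heterogeneous bounded delays [5], and momentum can be tuned to a given delay [6]. The methods of [7] need no delay information, but converge to fixed points of decentralized gradient schemes, which are in general not optimal.

The closest work on heterogeneous delays is that of Even, Hendrikx and Massoulié [8]. They obtain unaccelerated linear rates for smooth consensus problems from known local delay bounds. They also observe a Braess paradox: deleting edges can speed up their method.

For time-varying consensus networks, optimal methods under a uniform spectral condition are given in [9, 10]. Accelerated mixing is possible with a fixed connected skeleton [11], or under slow or infrequent changes [12]. These works assume that each mixing step is synchronous and reliable. Under their additional hypotheses, some of the asymptotic rates in [8–12] are faster than ours. To our knowledge, no accelerated guarantee was known under unknown delays, failures and changing constraints.

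The contributions are the following.

- We construct a wait-free dual proximal gradient (WF-DPG) algorithm from the same local oracles as [1]. Its error bound holds on every run, with no assumption on message delivery (Theorem 1).
- The bound competes with the best choice of interpretations and step-size shares in hindsight. The number of unused interpretations enters only through a logarithm (Corollary 1).
- The dependence on delays, multipliers and number of changes is optimal up to logarithms (Theorem 2).

Several ingredients are borrowed. The energy argument follows the passivity approach to delays [13]. The price update is an optimistic gradient step [14], and the non-smooth costs are handled by the extrapolation of [15]. Step-sizes that grow with the iterate, and the addition of learners that are harmless when unneeded, come from parameter-free learning [16–18]. Dyadic restarts come from strongly adaptive learning [19], and exponential congestion prices from online routing [20]. The lower bound adapts the split chain of [21].

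### 1.3 Paper Structure and Notations

Section 2 collects two tools and Section 3 gives the model. Section 4 develops the algorithm, Section 5 states the results, and Section 6 gives an example. Section 7 concludes. Proofs are in the appendices.

Norms are Euclidean or spectral. Instant $k$ is the time interval $(k-1,k]$, and $|I|$ is the number of instants in $I$. The notation $\tilde O$ hides logarithmic factors.

## 2 Preliminaries

### 2.1 Proximal Mapping and Fenchel Conjugate

Write $\mathrm{prox}^\alpha_q[u]=\arg\min_v\{q(v)+\|v-u\|^2/(2\alpha)\}$ and $f^\diamond(y)=\sup_x\{\langle y,x\rangle-f(x)\}$. The proximal mapping of $g^\diamond$ is obtained from that of $g$ by Moreau decomposition.

**Lemma 1** ([22, Thms. 4.20, 5.8, 5.26]). *Let $f$ be proper, closed and $\sigma$-strongly convex. Then $\nabla f^\diamond$ is $1/\sigma$-Lipschitz, $x=\nabla f^\diamond(y)$ if and only if $y\in\partial f(x)$, and*
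$$f^\diamond(y')\ge f^\diamond(y)+\langle\nabla f^\diamond(y),y'-y\rangle+\tfrac\sigma2\|\nabla f^\diamond(y')-\nabla f^\diamond(y)\|^2 .$$

### 2.2 Dyadic Averages

Let $T=2^J$ and $L=J+1$. For $0\le j\le J$, divide $\{1,\dots,T\}$ into consecutive *slots* of length $2^j$. Given vectors $x(0),\dots,x(T)$, let $u_j^n$ be their average over the $n$th slot of length $2^j$, and put $u_j^0=x(0)$. Define
$$V_j(x)=\sum_{n\ge1}\|u_j^n-u_j^{n-1}\|^2,\qquad V(x)=\sum_{j=0}^JV_j(x).$$

The following estimate is of Rademacher–Menshov type. It is proved in Appendix A.

**Lemma 2.** *For all $t$, and all $1\le t_0\le t_1\le\dots\le T$,*
$$\|x(t)-x(0)\|^2\le LV(x),\qquad \sum_m\|x(t_m)-x(t_{m-1})\|^2\le2LV(x).$$

## 3 Problem Formulation

Agents $i\in\mathcal V$ have decisions $x_i\in\mathbb R^M$ and solve
$$\textbf{(P1)}\qquad\min_x\ \sum_{i\in\mathcal V}\big(f_i(x_i)+g_i(x_i)\big)\quad\text{subject to}\quad Ax=b .$$
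Local feasible sets are included in $g_i$.

**Assumption 1.** The functions $f_i,g_i$ are proper, closed and convex, $f_i$ is $\sigma_i$-strongly convex, and (P1) has a solution $x^*$.

The constraint is known only to a finite set of *holders*. A holder is a process that may be hosted by an agent. Holder $l$ communicates with its members $\mathcal V_l\subseteq\mathcal V$. Agent $i$ is a member of $n_i\ge1$ holders.

**Assumption 2.** At instant $k$, holder $l$ has an interpretation
$$\sum_{i\in\mathcal V_l}A_i^{(l)}(k)\,x_i=b^{(l)}(k)\in\mathbb R^B$$
that is implied by $Ax=b$. It knows positive bounds $a_{li}\ge\sup_k\|A_i^{(l)}(k)\|$ for $i\in\mathcal V_l$.

We put $a_{li}=0$ for $i\notin\mathcal V_l$. As in [1], there is a common clock, and every agent makes one local update per instant. A message arrives at an arbitrary time no earlier than its sending time, or never. Losses followed by retransmission, outages and crashes of holders are all covered by this model.

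The next two definitions describe a run in hindsight. The algorithm does not use them.

**Definition 1.** Let $d\ge1$ be an integer. Holder $l$ is *$d$-timely* on $I'=(k_0,k_1]$ if every message to or from it that is sent at time $s$ arrives by time $\max(s,k_0)+d$, whenever that deadline is at most $k_1$.

The holder *serves* an interval $I$ with *lag* $D$ if there are $d$ and a subinterval $I'\subseteq I$ such that:

- it is $d$-timely on $I'$, and its interpretation is constant on $I'$;
- $|I'|\ge44d$ and $d+|I\setminus I'|\le D$.

We write $(A^{l,I},b^{l,I})$ for the interpretation on $I'$.

**Definition 2.** A *plan* on $(0,K]$ consists of vectors $\mu_i^*\in\partial g_i(x_i^*)$ and, for each holder $l$, a family $\mathcal I_l$ of disjoint intervals in $(0,K]$. Each $I\in\mathcal I_l$ is served by $l$ with lag $D_{l,I}$ and carries a multiplier $\theta_{l,I}\in\mathbb R^B$. The optimality residual of the plan is
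$$e_i(k)=\operatorname{dist}\Big(-\mu_i^*-\sum_l\sum_{I\in\mathcal I_l:\,k\in I}(A_i^{l,I})^\top\theta_{l,I},\ \partial f_i(x_i^*)\Big).$$
The *load* of agent $i$ is
$$W_i=\sum_la_{li}\Big(\sum_{I\in\mathcal I_l}D_{l,I}^2\|\theta_{l,I}\|^2\Big)^{1/2}+\sum_{k=1}^Ke_i(k).\tag{1}$$

The last sum vanishes when the multipliers active at each instant satisfy the Karush–Kuhn–Tucker (KKT) conditions. Holders that a plan does not use contribute nothing to the load.

## 4 Dual Proximal Gradient Based Algorithm Development

The only free parameter is a scale $\epsilon>0$. Epoch $J=0,1,\dots$ consists of the $T=2^J$ instants $2^J,\dots,2^{J+1}-1$, renumbered $t=1,\dots,T$. Messages from earlier epochs are discarded. With $L=J+1$, set
$$\beta=\frac T{12},\qquad\alpha_i=\frac{\beta\sigma_i}2,\qquad\gamma_i=\frac{\beta\sigma_i}{4L},\qquad\bar S_i=\frac{\beta\sigma_i}{128L^2}.$$

### 4.1 Local Update

Agent $i$ begins an epoch with a dual vector $y_i(0)$. It sets $x_i(-1)=x_i(0)=\nabla f_i^\diamond(y_i(0))$ and $\mu_i(0)=0$.

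Let $P_i(t)$ be the sum of the prices it applies at instant $t$, as specified in Section 4.2. Let $\bar x_{i,j}(t)$ be the average of $x_i$ over the last slot of length $2^j$ completed before instant $t$, or $x_i(0)$ if there is none. The update is
$$\begin{aligned}
\mu_i(t)&=\mathrm{prox}^{\alpha_i}_{g_i^\diamond}\big[\mu_i(t-1)+\alpha_i\big(2x_i(t-1)-x_i(t-2)\big)\big],\\
F_i(t)&=\gamma_i\sum_{j=0}^J2^{-j}\big(x_i(t-1)-\bar x_{i,j}(t)\big),\\
y_i(t)&=\frac{\beta y_i(t-1)-P_i(t)-\mu_i(t)-F_i(t)}{1+\beta},\qquad x_i(t)=\nabla f_i^\diamond(y_i(t)).
\end{aligned}\tag{2}$$
The term $F_i$ damps motion at all time scales, so the agent need not know which delays will occur.

### 4.2 Channels and Allowances

For each $\tau\in\{2,4,\dots,T/2\}$, each holder runs two *channels*. One owns the odd slots of length $\tau$ and the other owns the even slots. A channel works in rounds.

In round $m$, the holder sends each member $i$ a request $(p_{i,m},\rho_{i,m})$. The member adds the price $p_{i,m}$ to $P_i$ during the first slot of the channel that begins at or after the arrival of the request. Round $0$ has the request $(0,0)$, regarded as delivered at the start of the epoch.

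Step-sizes are controlled by *allowances*. Agent $i$ keeps an allowance $S$ for each of its channels, initially $\bar S_i/(2Ln_i)$. It also keeps one counter $Y$, initially $0$. Define
$$\xi_i(Y)=\frac\epsilon{\bar S_i}\exp\frac Y{\bar S_i-Y},\qquad0\le Y<\bar S_i .$$
At the end of the slot used for round $m$, the agent finds the least $\Delta\ge0$ with
$$(S+\Delta)\,\xi_i(Y+\Delta)\ge\rho_{i,m},\tag{3}$$
and adds $\Delta$ to both $S$ and $Y$. Such a $\Delta$ exists because $\xi_i(Y)\to\infty$ as $Y\to\bar S_i$. Simultaneous requests are processed in any order.

The agent then answers with $u_{i,m}$, the average of $x_i$ over that slot, and with the new allowance $S_{i,m+1}$. Different members may use different slots for the same round.

### 4.3 Price Update

Let $\mathcal D$ be the family of all dyadic slots of $\{1,\dots,T\}$, now viewed as sets of round numbers. Each $m$ lies in exactly $L$ of them, so
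$$\mathsf E_mr=L^{-1/2}\big(\mathbf 1_{m\in Q}\,r\big)_{Q\in\mathcal D}$$
defines a linear isometry on $\mathbb R^B$. Each channel keeps a vector $\Theta$ in the target space, with $\Theta_0=0$.

Once all answers of round $m-1$ have arrived, the holder takes its current interpretation $(A_m,b_m)$ and issues round $m$:
$$\begin{aligned}
c_m&=\Big(\tau^2\sum_{i\in\mathcal V_l}\frac{a_{li}^2}{S_{i,m}}\Big)^{-1},&\hat r_m&=\tau(A_mu_{m-1}-b_m),\\
\hat\Theta_m&=\Theta_{m-1}+c_m\mathsf E_m\hat r_m,&\vartheta_m&=\mathsf E_m^\top\hat\Theta_m,\\
p_{i,m}&=A_{m,i}^\top\vartheta_m,&\rho_{i,m}&=\tau a_{li}\|\hat\Theta_m\|.
\end{aligned}\tag{4}$$
When all answers of round $m$ have arrived, and before issuing the next round, it sets
$$r_m=\tau(A_mu_m-b_m),\qquad\Theta_m=\Theta_{m-1}+c_m\mathsf E_mr_m.\tag{5}$$

> **Algorithm 1 (WF-DPG).** Start with $y_i(0)=0$. In each epoch:
> 1. Reset all channels, allowances and counters.
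> 2. Every agent performs (2) at every instant and answers requests using (3).
> 3. Every channel performs (4)–(5) whenever its answers are complete.
> 4. Agent $i$ takes $T^{-1}\sum_{t=1}^Ty_i(t)$ as the next $y_i(0)$.
>
> The output $x_i^{\rm out}(K)$ is $\nabla f_i^\diamond$ of the latest average formed in Step 4.

**Remark 1.** Per instant, an agent evaluates $\nabla f_i^\diamond$ once and one proximal mapping. Each answer also requires solving the monotone scalar condition (3). A holder issues on average at most one round per instant over all its channels. A channel needs to store only the $L$ current components of $\Theta$ and the sum of squares of the finished ones. A stalled channel blocks nothing else.

## 5 Convergence Analysis and Discussion

Fix a run, a plan with finite loads, and an epoch contained in $(0,K]$. Let $y_i^*(t)\in\partial f_i(x_i^*)$ attain the distance in Definition 2. Put
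$$\tilde x_i=x_i-x_i^*,\qquad P_i^*(t)=-y_i^*(t)-\mu_i^*,\qquad\Phi_i(y)=f_i^\diamond(y)+f_i(x_i^*)-\langle y,x_i^*\rangle .$$
The function $\Phi_i$ is convex and vanishes on $\partial f_i(x_i^*)$. By Lemma 1,
$$\tfrac{\sigma_i}2\|\nabla f_i^\diamond(y)-x_i^*\|^2\le\Phi_i(y)\le\tfrac1{2\sigma_i}\|y-y_i^*(t)\|^2.\tag{6}$$

Let $Y_i$ be the final counter of agent $i$, and let $\bar n=\max_in_i$. Define
$$Z_i^2=2\|\tilde x_i(0)\|^2+2LV(x_i),\qquad\bar\xi_i=\xi_i(Y_i),$$
$$X_l=\sum_ia_{li}(\bar\xi_i+2Z_i),\qquad\Lambda=1+\ln(1+2L\bar n).$$

The first lemma says that an agent dissipates energy, whatever prices it receives.

**Lemma 3.** *For each agent,*
$$\sum_t\Phi_i(y_i(t))+8\bar S_iZ_i^2+\sum_t\langle P_i(t)-P_i^*(t),\tilde x_i(t)\rangle\le\frac T8\Phi_i(y_i(0))+\frac{12\|\mu_i^*\|^2}{\sigma_iT}.$$

The second says that the channels inject less energy than is dissipated, whatever the delays. If a member does not apply the last request $\bar m$ of a channel, we put $u_{i,\bar m}=u_{i,\bar m-1}$. Then (5) defines $r_m$ and $\Theta_m$ for all $1\le m\le\bar m$.

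**Lemma 4.** *(a) The applied prices satisfy*
$$\sum_{i,t}\langle P_i(t),\tilde x_i(t)\rangle\ge\sum_i\Big(\frac18\int_0^{Y_i}\xi_i(Y)^2\,dY-6\bar S_iZ_i^2\Big).$$
*(b) For a channel of holder $l$ with slot length $\tau$, and any family of disjoint sets $\mathcal M$ of consecutive rounds,*
$$\sum_{\mathcal M}\Big\|\sum_{m\in\mathcal M}r_m\Big\|^2\le2(L\Lambda\tau X_l)^2 .$$

Timeliness is used only in the third lemma.

**Lemma 5.** *With $\Gamma=170L^{3/2}\Lambda$,*
$$\sum_{i,t}\langle P_i^*(t),\tilde x_i(t)\rangle\le\Gamma\sum_iW_i(\bar\xi_i+2Z_i).$$

These lemmas are proved in Appendices B–D. Appendix E combines them into the main result.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Under Assumptions 1 and 2, for every run of Algorithm 1, every $K\ge1$ and every plan on $(0,K]$,*
$$\sum_i\sigma_i\|x_i^{\rm out}(K)-x_i^*\|^2\le\frac{C\mathcal L^9}{K^2}\sum_i\frac{W_i^2+\|\mu_i^*\|^2+\epsilon^2}{\sigma_i},\tag{7}$$
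*where $\mathcal L=\ln(2K+\bar n+\max_iW_i/\epsilon)$.*

The bound is pathwise, so the delays and interpretations may be chosen by an adversary who watches the run. The next corollary evaluates the load in three cases. Its proof is in Appendix F.

**Corollary 1.** *The bound (7) holds with the following loads.*

*(a) Delays and failures. Suppose that the interpretations are fixed, and that the delays of holder $l$ up to time $K$ are at most $D_l\in\{1,2,\dots,\infty\}$. For every KKT multiplier $(\theta^*,\mu^*)$,*
$$W_i\le44\sum_l\min(D_l,K)\,a_{li}\|\theta_l^*\|.$$

*(b) Changes. Suppose that $(0,K]$ splits into $\nu$ intervals, called phases. Suppose that each phase has a KKT multiplier with a common $\mu^*$ and $\|\theta_l\|\le R_l$, supported on holders $l$ that serve the phase with lag at most $D_l$. Then*
$$W_i\le\sqrt\nu\sum_lD_la_{li}R_l .$$

*(c) Best edge weights. Let the interpretations be $x_i=x_j$ on the edges $e$ of a graph, with delay bounds $D_e$ as in (a). Let $g_i=0$ and let $f_i$ be differentiable. Choose any weights $w_e\ge0$ with $\sum_{e\ni i}w_eD_e^2\le1$ for all $i$, whose Laplacian has second smallest eigenvalue $\lambda_2(w)>0$. If $\sum_i\nabla f_i(x_i^*)=0$, as in a consensus problem, then*
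$$\sum_iW_i^2\le\frac{2\cdot44^2}{\lambda_2(w)}\sum_i\|\nabla f_i(x_i^*)\|^2 .$$

**Remark 2.** With all delays at most $D$, part (a) gives $\tilde O(D^2/K^2)$ without knowledge of $D$. Delays growing like $K^{1-\delta}$ give $\tilde O(K^{-2\delta})$. Any number of holders may crash, provided that the others can carry a KKT multiplier.

In part (b), the lag of a served phase can always be taken at most its length. Thus interpretations that are only jointly sufficient over windows of length $K'$, with bounded multipliers, give $\tilde O(K'/K)$.

Part (c) attains the accelerated time scale $\lambda_2(w)^{-1/2}$ of the best weights without computing them. Adding edges only enlarges the choice of $w$, so this guarantee has no Braess paradox beyond the logarithm.

We turn to optimality. In a *span method*, each node stores vectors, initially zero, and a holder also stores each right-hand side as it comes into force. Nodes may perform any number of the following operations per instant:

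- Any node may form linear combinations with arbitrary coefficients.
- Agent $i$ may apply $\nabla f_i^\diamond$ and the proximal mappings of $f_i$, $g_i$ and their conjugates.
- A holder may multiply by blocks of its present or past interpretations, and by transposed blocks of its present one.

Messages carry scalars and vectors of $\mathbb R^M$, and each agent outputs a stored vector. Algorithm 1 is a span method. The last rule says that a withdrawn interpretation cannot issue prices. It imposes nothing when interpretations are fixed.

**Theorem 2.** *Fix the sets $\mathcal V_l$, the numbers $\sigma_i$, $a_{li}$, $R_l$, and integers $D_l,\nu\ge1$. Let $K=\nu K'$ with an integer $K'\ge44\max_lD_l$, and let every message to or from holder $l$ take time $D_l$. There is an instance, of suitable dimensions and with $g_i=0$, that satisfies the hypotheses of Corollary 1(b) and on which every span method has*
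$$\sum_i\sigma_i\|x_i^{\rm out}(K)-x_i^*\|^2\ge\frac{\nu}{256(1+\log_2K)K^2}\sum_i\frac1{\sigma_i}\Big(\sum_lD_la_{li}R_l\Big)^2 .$$

The proof is in Appendix G. The bound applies even to methods that know all delays and change times in advance.

## 6 Illustrative Example

In the electricity market of [1], holder $l$ has the supply–demand balance $\sum_i\pm x_i=0$ multiplied by a private scalar $T_l\ne0$. Let $\pi^*$ be the multiplier of the unscaled balance. Any single holder can carry it, by taking $\theta_l=\pi^*/T_l$.

With $a_{li}=|T_l|$, Corollary 1(a) gives
$$W_i\le44\,|\pi^*|\min_lD_l .$$
The guarantee is therefore set by the best-connected holder and does not depend on the scalars $T_l$. It survives the crash of all the other holders, and nobody needs to know which one is left. The guarantee in [1] is set by the largest delay and does not apply after a crash.

## 7 Conclusion

Redundant and changing interpretations can be exploited without coordination. One wait-free dual method attains, up to logarithms, the accelerated rate of the best plan in hindsight, and this rate is optimal for span methods. We have not optimized the constants or the power of the logarithm, and we make no claim about practical performance. Coupling inequalities and the removal of the common clock are not treated.

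## Appendix A: Proof of Lemma 2

For $j<J$, let $\phi_j(t)$ be the average of $x$ over the slot of length $2^j$ containing $t$, minus its average over the parent slot of length $2^{j+1}$. Then
$$x(t)=u_J^1+\sum_{j<J}\phi_j(t).$$
On two sibling slots, $\phi_j$ equals plus and minus half the difference of their averages. Hence the sum of $\|\phi_j\|^2$ over the slots of length $2^j$ is at most $V_j/2$.

Since $\|u_J^1-x(0)\|^2=V_J$, we get $\|x(t)-x(0)\|\le\sum_j\sqrt{V_j}\le\sqrt{LV}$.

A nondecreasing sequence enters and leaves each slot at most once. Therefore
$$\sum_m\|\phi_j(t_m)-\phi_j(t_{m-1})\|^2\le4\cdot V_j/2 .$$
Cauchy–Schwarz over $j$ gives the second bound. ∎

## Appendix B: Proof of Lemma 3

Drop the index $i$ and write time as a subscript. Put $\delta_t=x_t-x_{t-1}$ and $\tilde\mu_t=\mu_t-\mu^*$, so that $V_0=\sum_t\|\delta_t\|^2$. By (2),
$$(y_t-y_t^*)+\beta(y_t-y_{t-1})+\tilde\mu_t+F_t+(P_t-P_t^*)=0.\tag{8}$$
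We pair (8) with $\tilde x_t=\nabla\Phi(y_t)$, sum over $t$, and bound the first four terms from below.

*The terms in $y$.* Convexity gives $\langle y_t-y_t^*,\tilde x_t\rangle\ge\Phi(y_t)$. Lemma 1 and (6) give
$$\beta\sum_t\langle y_t-y_{t-1},\tilde x_t\rangle\ge\frac{\beta\sigma}2\big(\|\tilde x_T\|^2+V_0\big)-\beta\Phi(y_0).\tag{9}$$

*The term in $\mu$.* We have $x^*\in\partial g^\diamond(\mu^*)$ and
$$(\mu_{t-1}-\mu_t)/\alpha+x_t-\delta_t+\delta_{t-1}\in\partial g^\diamond(\mu_t).$$
Put $U_t=\|\tilde\mu_t\|^2/(2\alpha)+\langle\tilde\mu_t,\delta_t\rangle$. Monotonicity of $\partial g^\diamond$ yields
$$\begin{aligned}\langle\tilde\mu_t,\tilde x_t\rangle&\ge U_t-U_{t-1}+\frac{\|\mu_t-\mu_{t-1}\|^2}{2\alpha}-\langle\mu_t-\mu_{t-1},\delta_{t-1}\rangle\\&\ge U_t-U_{t-1}-\frac\alpha2\|\delta_{t-1}\|^2 .\end{aligned}$$
Since $\delta_0=0$ and $U_T\ge-\frac\alpha2\|\delta_T\|^2$,
$$\sum_t\langle\tilde\mu_t,\tilde x_t\rangle\ge-\frac{\|\mu^*\|^2}{\beta\sigma}-\frac{\beta\sigma}4V_0.\tag{10}$$

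*The damping term.* On the $n$th slot of length $2^j$, Jensen's inequality gives
$$2^{-j}\sum_{t\in\text{slot}}\langle x_t-u_j^{n-1},\tilde x_t\rangle\ge\langle u_j^n-u_j^{n-1},u_j^n-x^*\rangle .$$
The right side sums over $n$ to at least $\frac12(V_j-\|\tilde x_0\|^2)$. Since $F_t$ uses $x_{t-1}=x_t-\delta_t$, we also need $\sum_t\langle\delta_t,\tilde x_t\rangle\le\frac12(\|\tilde x_T\|^2+V_0)$ and $\sum_j2^{-j}\le2$. Together these give
$$\sum_t\langle F_t,\tilde x_t\rangle\ge\frac\gamma2\big(V-L\|\tilde x_0\|^2\big)-\gamma\big(\|\tilde x_T\|^2+V_0\big).\tag{11}$$

Because $\gamma\le\beta\sigma/4$, the positive terms of (9) absorb the terms in $V_0$ and $\|\tilde x_T\|^2$ that are subtracted in (10) and (11). Finally,
$$\frac\gamma2\big(V-L\|\tilde x_0\|^2\big)\ge\frac\gamma{4L}Z^2-\gamma L\|\tilde x_0\|^2\ge8\bar SZ^2-\frac\beta2\Phi(y_0).$$
The lemma follows from $\frac32\beta=T/8$. ∎

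## Appendix C: Proof of Lemma 4

Fix a channel with $\bar m\ge1$ and write $a_i=a_{li}$. A member uses disjoint successive slots for successive rounds. Lemma 2 and Jensen's inequality therefore give
$$\|u_{i,m}-x_i^*\|\le Z_i,\qquad\sum_m\|u_{i,m}-u_{i,m-1}\|^2\le Z_i^2.\tag{12}$$
By Assumption 2,
$$r_m=\tau A_m(u_m-x^*),\qquad r_m-\hat r_m=\tau A_m(u_m-u_{m-1}).$$
Allowances never decrease, so $c_m$ is nondecreasing. For any numbers $z_i$, Cauchy–Schwarz gives
$$c_m\Big(\tau\sum_ia_iz_i\Big)^2\le\sum_iS_{i,\bar m}z_i^2.\tag{13}$$
Consequently,
$$G:=\sum_mc_m\|r_m-\hat r_m\|^2\le\sum_iS_{i,\bar m}Z_i^2 .$$

**(a)** Expanding (4) and (5),
$$\langle\vartheta_m,r_m\rangle=\frac{\|\Theta_m\|^2-\|\Theta_{m-1}\|^2}{2c_m}+\frac{c_m}2\big(\|\hat r_m\|^2-\|r_m-\hat r_m\|^2\big).$$
Put $\eta_m=1/c_m-1/c_{m+1}$ for $m<\bar m$, and $\eta_{\bar m}=1/c_{\bar m}$. Then $0\le\eta_m\le1/c_m$. Let $H=\sum_m\eta_m\|\hat\Theta_m\|^2$. Sum by parts and use
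$$\|\Theta_m\|^2\ge\tfrac12\|\hat\Theta_m\|^2-c_m^2\|r_m-\hat r_m\|^2$$
to obtain
$$\sum_m\langle\vartheta_m,r_m\rangle\ge\frac12\sum_m\eta_m\|\Theta_m\|^2-\frac G2\ge\frac H4-G .$$

Every request except possibly the last is applied by all members. The contribution of this channel to $\sum_{i,t}\langle P_i,\tilde x_i\rangle$ thus equals $\sum_m\langle\vartheta_m,r_m\rangle$, less the terms of the members that miss the last request. By (12) and (13), those terms have total absolute value at most
$$\|\hat\Theta_{\bar m}\|\,\tau\sum_ia_iZ_i\le\frac{\|\hat\Theta_{\bar m}\|^2}{8c_{\bar m}}+2\sum_iS_{i,\bar m}Z_i^2 .$$
The channel therefore contributes at least $H/8-3\sum_iS_{i,\bar m}Z_i^2$.

By (4),
$$H=\sum_i\Big[\sum_{m<\bar m}\rho_{i,m}^2\Big(\frac1{S_{i,m}}-\frac1{S_{i,m+1}}\Big)+\frac{\rho_{i,\bar m}^2}{S_{i,\bar m}}\Big].$$
Whenever agent $i$ grants an increment $\Delta>0$, equality holds in (3). The corresponding term of $H$ is then at least
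$$\frac{\rho_{i,m}^2\,\Delta}{S(S+\Delta)}\ge\Delta\,\xi_i(Y+\Delta)^2\ge\int_Y^{Y+\Delta}\xi_i^2 .$$
Over all channels of agent $i$, these integrals add up to $\int_0^{Y_i}\xi_i^2$.

The agent has at most $2Ln_i$ channels, so its allowances total at most $\bar S_i+Y_i\le2\bar S_i$. Summing over channels proves (a).

**(b)** For $m\ge2$, condition (3) gives
$$\frac{\|\hat\Theta_{m-1}\|}{c_m}=\tau\sum_ia_i\frac{\rho_{i,m-1}}{S_{i,m}}\le\tau\sum_ia_i\bar\xi_i .$$
Moreover, by (12),
$$\|\Theta_m-\hat\Theta_{m-1}\|\le c_{m-1}\|r_{m-1}-\hat r_{m-1}\|+c_m\|r_m\|\le2c_m\tau\sum_ia_iZ_i .$$
Hence $\|\Theta_m\|/c_m\le\tau X_l$. This also holds for $m=1$, since $\Theta_1=c_1\mathsf E_1r_1$.

Summation by parts now gives
$$\Big\|\sum_m\mathsf E_mr_m\Big\|=\Big\|\sum_m\eta_m\Theta_m\Big\|\le\tau X_l\Big(1+\sum_{m<\bar m}\Big(1-\frac{c_m}{c_{m+1}}\Big)\Big)\le\Lambda\tau X_l .$$
The last step uses $1-s\le\ln(1/s)$ and $c_{\bar m}/c_1\le1+2L\bar n$.

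Each $\mathcal M$ is a disjoint union of at most $2L$ members of $\mathcal D$, and different sets $\mathcal M$ use different members. With $r_m=0$ for $m>\bar m$, it follows that
$$\sum_{\mathcal M}\Big\|\sum_{m\in\mathcal M}r_m\Big\|^2\le2L\sum_{Q\in\mathcal D}\Big\|\sum_{m\in Q}r_m\Big\|^2=2L^2\Big\|\sum_m\mathsf E_mr_m\Big\|^2 .$$
This proves (b). ∎

## Appendix D: Proof of Lemma 5

*Step 1: timely channels fall into step.* Let holder $l$ be $d$-timely on a subinterval $I'=(k_0,k_1]$ of the epoch, with $|I'|\ge44d$. Choose the power of two $\tau$ with $2d\le\tau<4d$, so that $|I'|>11\tau$.

Consider either channel of length $\tau$. A request is answered within $3\tau$ of its arrival. Let $m$ be the last round issued by time $k_0$. Then round $m+1$ is issued in $(k_0,k_0+4\tau]$. Its last answer is sent at the end $s$ of a slot of the channel, where
$$k_0<s\le k_0+7\tau+d .$$
Request $m+2$ reaches every member during $[s,s+\tau]$. All members therefore apply it in the same slot $(s+\tau,s+2\tau]$, and the argument repeats.

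Thus the slots of this channel inside $(k_0+9\tau,k_1]$ carry consecutive rounds, issued during $I'$ and applied simultaneously by all members. Between them, the two channels have at least one such slot. These slots cover all but at most $11\tau\le44d$ instants of $I'$.

*Step 2: served intervals.* Intersect each $I\in\mathcal I_l$, and its subinterval $I'$, with the epoch, keeping the same names. Put
$$v_I=\sum_{t\in I}\big(A^{l,I}x(t)-b^{l,I}\big).$$

First suppose that $|I'|\ge44d$ still holds. Step 1 supplies sets $\mathcal M_I,\mathcal M_I'$ of consecutive rounds in two channels. It leaves at most $44D_{l,I}$ instants of $I$ uncovered. Let $r_I$ be the residual of one of these rounds, and let
$$o_{i,I}=\max_{s,t\in I}\|x_i(s)-x_i(t)\|.$$
At an uncovered instant,
$$\|A^{l,I}x(t)-b^{l,I}\|\le\frac{\|r_I\|}\tau+\sum_ia_{li}o_{i,I}.$$
Since $\tau<4D_{l,I}$,
$$\frac{\|v_I\|}{D_{l,I}}\le\frac4\tau\Big\|\sum_{\mathcal M_I}r_m\Big\|+\frac4\tau\Big\|\sum_{\mathcal M_I'}r_m\Big\|+\frac{44}\tau\|r_I\|+44\sum_ia_{li}o_{i,I}.\tag{14}$$

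Take Euclidean norms over $I$. The holder has at most $2L$ channels, and disjoint intervals use disjoint rounds. By Lemma 4(b), the first three terms of (14) contribute at most $(4+4+44)\cdot2L^{3/2}\Lambda X_l$. Lemma 2 gives $\sum_Io_{i,I}^2\le Z_i^2$, so the last term contributes at most $22X_l$.

Write $N_l=(\sum_ID_{l,I}^2\|\theta_{l,I}\|^2)^{1/2}$. By Cauchy–Schwarz, these intervals contribute at most $126L^{3/2}\Lambda N_lX_l$ to $\sum_I\langle\theta_{l,I},v_I\rangle$.

*Step 3: the remaining terms.* At most two nonempty intervals lose the property $|I'|\ge44d$, namely those cut by the ends of the epoch. Each has at most $44D_{l,I}$ instants in the epoch. At every instant the constraint residual has norm at most $\sum_ia_{li}Z_i\le X_l/2$. These intervals therefore add at most $44N_lX_l$.

By Definition 2 and Assumption 2,
$$\sum_{i,t}\langle P_i^*(t),\tilde x_i(t)\rangle\le\sum_l\sum_I\langle\theta_{l,I},v_I\rangle+\sum_iZ_i\sum_ke_i(k)\le\Gamma\sum_lN_lX_l+\sum_iZ_i\sum_ke_i(k).$$
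Substituting the definition of $X_l$ and using (1) finishes the proof. ∎

## Appendix E: Proof of Theorem 1

Assume that the loads are finite, since otherwise there is nothing to prove. Let $\mathcal E_J=\sum_i\Phi_i(y_i(0))$ at the start of epoch $J$. Lemmas 3–5 and the convexity of $\Phi_i$ give
$$\begin{aligned}T\mathcal E_{J+1}\le\frac T8\mathcal E_J+\sum_i\Big[&\frac{12\|\mu_i^*\|^2}{\sigma_iT}+\big(2\Gamma W_iZ_i-2\bar S_iZ_i^2\big)\\&+\Big(\Gamma W_i\bar\xi_i-\frac18\int_0^{Y_i}\xi_i^2\Big)\Big].\end{aligned}\tag{15}$$
The first parenthesis is at most $\Gamma^2W_i^2/(2\bar S_i)$.

For the second, put $h=Y_i/(\bar S_i-Y_i)$ and $\omega=\Gamma W_i/\epsilon$. A change of variable gives
$$\int_0^{Y_i}\xi_i^2=\frac{\epsilon^2}{\bar S_i}\int_0^h\frac{e^{2s}}{(1+s)^2}\,ds\ge\frac{\epsilon^2}{2\bar S_i}\Big(\frac{e^{2h}}{(1+h)^2}-1\Big).$$
The second parenthesis is therefore at most
$$\frac{\epsilon^2}{\bar S_i}\Big(\psi+\frac1{16}\Big),\qquad\text{where}\quad\psi=\omega e^h-\frac{e^{2h}}{16(1+h)^2}\le4\omega^2(1+h)^2 .$$
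Since $(1+h)^2\le4e^{h/2}$, we can have $\psi>0$ only if $e^{h/2}<64\omega$. In all cases,
$$\psi\le4\omega^2\big(1+2\ln(1+64\omega)\big)^2 .$$

Now $1/\bar S_i=1536L^2/(\sigma_iT)$, and each of $L$, $\Lambda$ and $\ln(1+64\omega)$ is $O(\mathcal L)$. Hence (15) becomes
$$\mathcal E_{J+1}\le\frac{\mathcal E_J}8+\frac{\mathcal R}{4^J},\qquad\mathcal R=C_1\mathcal L^9\sum_i\frac{W_i^2+\|\mu_i^*\|^2+\epsilon^2}{\sigma_i},$$
with an absolute constant $C_1\ge1$.

All lags are at least $1$, so Definition 2 gives $\|y_i^*(1)\|\le W_i+\|\mu_i^*\|$. By (6), $\mathcal E_0\le\mathcal R$. Induction then yields $\mathcal E_J\le12\mathcal R/4^J$.

If exactly $J$ epochs are complete at time $K$, then $2^J>K/2$. By (6), the left side of (7) is at most $2\mathcal E_J\le96\mathcal R/K^2$. ∎

## Appendix F: Proof of Corollary 1

(a) If $44D_l\le K$, give holder $l$ the single interval $(0,K]$ with multiplier $\theta_l^*$ and lag $D_l$. Leave the other holders unused. Each of them adds at most $Ka_{li}\|\theta_l^*\|$ to $\sum_ke_i(k)$, and for them $K\le44\min(D_l,K)$.

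(b) Use the phases as the intervals. Then $e_i(k)=0$ for all $k$.

(c) Let $p=-(\nabla f_i(x_i^*))_i$, and let $\phi$ be the image of $p$ under the pseudoinverse of the weighted Laplacian. Then $\theta_e=w_e(\phi_i-\phi_j)$, for $e=(i,j)$, is a KKT multiplier, and
$$\sum_{e:\,w_e>0}\frac{\|\theta_e\|^2}{w_e}=\langle p,\phi\rangle\le\frac{\|p\|^2}{\lambda_2(w)} .$$
By Cauchy–Schwarz, summing over edges with $w_e>0$,
$$\Big(\sum_{e\ni i}D_e\|\theta_e\|\Big)^2\le\sum_{e\ni i}\frac{\|\theta_e\|^2}{w_e}.$$
Sum over $i$ and apply (a) with $a_{ei}=1$. ∎

## Appendix G: Proof of Theorem 2

Group the holders into classes $2^j\le D_l<2^{j+1}$. There are at most $1+\log_2K$ classes. The space $\mathbb R^M$ is an orthogonal sum with one component per class, and the matrices of a holder act only on the component of its class. We describe component $j$.

*The costs.* Put $n=1+\lfloor K'/2^j\rfloor$ and $q=2\nu n$. The component has $q$ pairs of coordinates $(z_r^-,z_r^+)$. Let $U$ be the subspace on which the two entries of every pair agree, and let $\Pi$ be the orthogonal projection onto $U$. Take $f_i(z)=\frac{\sigma_i}2\|z\|^2$ on $U$ and $+\infty$ elsewhere. Then $\nabla f_i^\diamond=\Pi/\sigma_i$.

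*The interpretations.* For phase $s=0,\dots,\nu-1$, of length $K'$, put $o=sn$. Define a matrix $\mathsf C_s$ and a vector $\zeta_s$ by the following table. Row $o$ is omitted when $s=0$.

| Row $r$ | $(\mathsf C_sz)_r$ | $(\zeta_s)_r$ |
|---|---|---|
| $o$ | mean of $z_1^-,\dots,z_o^-$ | $o$ |
| $o+1$ | $z_{o+1}^-$ | $q-o$ |
| $o+2,\dots,o+n$ | $z_r^--z_{r-1}^+$ | $q-r+1$ |
| $o+n+1$ | (mean of $z_{o+n+1}^-,\dots,z_q^-$) $-\,z_{o+n}^+$ | $q-o-n$ |

Pad with zero rows so that different phases occupy disjoint coordinates of $\mathbb R^B$.

The rows have disjoint supports, so $\|\mathsf C_s\|\le\sqrt2$. In $\mathsf C_s^\top\zeta_s$, the two entries of every pair sum to $1$, so $\Pi\mathsf C_s^\top\zeta_s=\frac12\mathbf 1$. Also $\|\zeta_s\|\le q\sqrt{n+2}$.

Let $\omega_i=\sum_{l\text{ in class }j}a_{li}R_l$. For holders of class $j$ in phase $s$, set
$$A_i^{(l)}=\frac{a_{li}}{\sqrt2}\mathsf C_s,\qquad\theta_l=-\frac{R_l\,\zeta_s}{q\sqrt{n+2}},$$
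$$x_i^*=\frac{\omega_i}{2\sqrt2\,\sigma_iq\sqrt{n+2}}\,\mathbf 1,\qquad b^{(l)}=\sum_iA_i^{(l)}x_i^* .$$
Let $Ax=b$ be the stack of all these interpretations. In every phase, $\|\theta_l\|\le R_l$ and
$$x_i^*=\nabla f_i^\diamond\Big(-\sum_l(A_i^{(l)})^\top\theta_l\Big).$$
Thus $x^*$ is optimal, and the hypotheses of Corollary 1(b) hold. Note that $b^{(l)}$ is supported on rows $o$ and $o+1$.

*Propagation.* At time $t\in(0,K']$ into phase $s$, put $r(t)=o+1+\lfloor t/2^j\rfloor$, which is at most $o+n$. We claim the following about component $j$.

- All stored vectors of $\mathbb R^M$ are supported on the pairs $1,\dots,r(t)$.
- Those stored by holders of class $j$ also vanish at $z_{r(t)}^+$.
- The vectors of $\mathbb R^B$ stored by these holders vanish on the present rows beyond $r(t)$, and on the rows of later phases.

We use induction over phases and operations. Before phase $s$, all vectors are supported on the first $o$ pairs. Operations of agents act within pairs, and the matrices of other classes do not act on this component.

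A message that reaches a holder of class $j$ at time $t$ is at least $2^j$ old. It is therefore supported on the first $r(t)-1$ pairs.

The present rows up to $r(t)$ are supported on the coordinates permitted to the holder, and the later rows vanish on those coordinates. Products with past interpretations lie in past rows, which the present transpose annihilates. This proves the claim.

*The error.* At time $K$, every output vanishes beyond pair $\nu n=q/2$, that is, on $q$ coordinates. The contribution of this component to $\sigma_i\|x_i^{\rm out}-x_i^*\|^2$ is therefore at least
$$\frac{\omega_i^2}{16\sigma_i\nu n(n+2)}\ge\frac{\nu\,4^j\omega_i^2}{64\sigma_iK^2}\ge\frac\nu{256\sigma_iK^2}\Big(\sum_{l\text{ in class }j}D_la_{li}R_l\Big)^2 .$$
Here we used $n(n+2)\le(2K'/2^j)^2$ and $D_l<2^{j+1}$. Summing over agents and classes, with Cauchy–Schwarz over the classes, proves the theorem. ∎
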